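# The Price of Entrywise Inference in Matrix Completion Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much reward must be given up to learn the effect of an action at a few chosen entries of a matrix completion bandit? Duan, Li and Xia obtain entrywise error $\sqrt{d_1/R}$, up to logarithms, from an exploration cost $R$, while the two-armed lower bound is $1/\sqrt R$. We determine the minimax answer up to constant factors, for fixed rank, conditioning and noise level. Suppose that the matrices are $d_1\times d_2$ with $d_1\ge d_2$, the horizon is $T\ge d_1^{1+\alpha}$, and the entries of interest meet $k$ rows and columns. Then the best error at regret $R$ is of order

$$
\min\Big\{1,\ \sqrt{\frac kR}+\frac1R\sqrt{\frac{k\,d_1d_2}{T}}+\sqrt{\frac{d_1}{T}}\Big\}.
$$

The middle term is the cost of connecting a row to a column through requests that arrive at random. Where it dominates, the invariant is error times regret, rather than error times the square root of regret. The lower bound holds for all adaptive policies, and an explicit two-phase policy attains it. We also show that exploration probabilities fixed in advance can cost quadratically more, and we describe the effect of a warm start.

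## 1 Introduction

An online experiment learns about an inferior action only by taking it, so precise inference costs regret. For two arms with a constant gap, Simchi-Levi and Wang (2023) showed that the best estimation error at regret $R$ is of order $R^{-1/2}$.

Duan, Li and Xia (2024), henceforth DLX, studied this conflict in the *matrix completion bandit* (MCB). Each request is a uniformly random cell of a $d_1\times d_2$ grid, and each action has a low-rank matrix of mean rewards. Starting from a good initial estimate, their $\varepsilon$-greedy method spends order $T^{1-\gamma}$ on exploration and has entrywise error $\widetilde O(\sqrt{d_1/T^{1-\gamma}})$. This agrees with the two-armed law as a function of $T$, but leaves a factor $\sqrt{d_1}$ unexplained. The factor matters, because the model is meant for horizons $T\ll d_1d_2$.

Their parking application shows where the difficulty lies. Suppose that a city has a satisfactory tariff and wants to evaluate another for block $i$ at hour $j$. When $T\ll d_1d_2$, that request will probably never arrive. Trials in row $i$ and column $j$ describe the block relative to some hours, and the hour relative to some blocks. To combine these descriptions, the city must also link those hours to those blocks. It cannot order the linking requests, and must pay for each trial before knowing whether a link will appear. We show that this is a third source of error, alongside the limited budget and the limited horizon, and that there is no fourth.

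### 1.1 Main contributions

*The regret–inference frontier.* Theorem 1 gives the minimax error for every set of target entries, from one cell to the whole matrix, with no logarithmic gap. Equivalently, the regret needed for accuracy $\epsilon\in[C\sqrt{d_1/T},\,c]$, when a good policy is already known, is of order

$$
\frac{k}{\epsilon^2}+\frac1\epsilon\sqrt{\frac{k\,d_1d_2}{T}}. \tag{1}
$$

*A lower bound by adaptive rotation.* Our alternative hypothesis is constructed along the trajectory of the policy. It rotates the latent features of every row and column reached from one target. Only pulls that join two previously visited vertices can detect the rotation, and such requests are scarce. The bound also limits the power of the policy test of DLX (Theorem 2).

*Optimal exploration is sequential.* The upper bound grows trees of trials from the targets and waits for requests that join them (Theorem 4). Exploration probabilities chosen in advance cannot do this, even if they depend on the time and the request (Theorem 3).

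*The role of initialization.* At a constant noise level, the warm start assumed by DLX removes exactly the connection cost. At a low noise level, our lower bound survives it (Theorem 5).

For example, take one entry, $d_1=d_2=d$, $T=d^{3/2}$ and $\epsilon=d^{-1/8}$. The two-armed lower bound on the regret is $d^{1/4}$, and the bound of DLX calls for about $d^{5/4}$. Any preset design needs at least order $d^{1/2}$. The optimum is of order $d^{3/8}$.

### 1.2 Related works

*Regret versus inference.* The two-armed trade-off has been studied further for sparse linear contexts (Duan, Ma, Jiang and Xia, 2024) and conditional treatment effects (Li, Shi and Simchi-Levi, 2025). The closest general result is that of Ma, Cai and Wei (2026). They bound $\sqrt R$ times the length of a confidence interval by averaging over perturbations fixed in advance, and attain their bounds for finite-armed and linear bandits and, with a smaller power of $R$, Hölder bandits. Our term $\sqrt{k/R}$ is of this familiar kind. The connection term decays as $1/R$ and depends on the horizon. It has no counterpart in their results.

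*Random graphs on a budget.* Frieze, Krivelevich and Michaeli (2022) consider a player who sees $t$ random edges on $n$ vertices and may buy $b$ of them. They show that building a cycle of fixed length requires $b\gtrsim n/\sqrt t$, since only $O(b^2)$ pairs can close one, and they build cycles from trees. We use both ideas. Our additional task is to measure the statistical information that a closing edge carries. Goldreich and Ron (2002) earlier derived lower bounds from the fact that a cycle-free exploration reveals nothing about hidden labels.

*Local estimation.* Products of observations along paths appear in Borgs, Chayes, Lee and Shah (2017). Our estimator is closest to the spectral oracle of Gluch, Kapralov, Lattanzi, Mousavifar and Sohler (2021), which combines collisions of random walks with a pseudo-inverse on sampled vertices. Their algorithm queries a fixed graph at will, whereas ours must wait for requests. The final step is a skeleton decomposition (Goreinov, Tyrtyshnikov and Zamarashkin, 1997).

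*Entrywise matrix completion.* The term $\sqrt{d_1/T}$ is the usual offline rate (Chen, Fan, Ma and Yan, 2019; Xia and Yuan, 2021). Xi, Yu and Chen (2024) give entry-specific rates for given non-uniform designs, and Krishnamurthy and Singh (2013) let the learner choose entries freely. In the MCB, nature proposes the entries and the learner decides which to pay for.

## 2 Matrix Completion Bandits and the Regret–Inference Frontier

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The largest absolute entry is $\|\cdot\|_{\max}$, the sum of absolute entries is $\|\cdot\|_{\ell_1}$, and $A^+$ is the pseudo-inverse of $A$. Rows and columns are regarded as distinct *vertices* of a bipartite graph, and cells as its edges. Throughout, $d_1\ge d_2$ and

$$p:=T/(d_1d_2).$$

The requests $X_t=e_{i_t}e_{j_t}^\top$, $t\le T$, are independent and uniform. After seeing $X_t$, the policy picks $a_t\in\{0,1\}$ and receives $Y_t=\langle M_{a_t},X_t\rangle+\xi_t$. The noise is independent over time and of the requests, with mean zero and variance at most $\sigma^2\le1$. The regret is

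$$R_T=\mathbb E\sum_{t\le T}\Big(\max_a\langle M_a,X_t\rangle-\langle M_{a_t},X_t\rangle\Big).$$

Fix $r\ge2$ and $\kappa\ge32$. Let $\mathcal M$ consist of the matrices of rank at most $r$ with $\|M\|_{\max}\le1$ whose nonzero singular values are at least $\sqrt{d_1d_2}/\kappa$. After rescaling the singular value decomposition,

$$
M=F\Theta G^\top,\qquad F^\top F=d_1I,\quad G^\top G=d_2I,\quad \kappa^{-1}I\preceq\Theta\preceq I. \tag{2}
$$

Since $\|e_i^\top F\Theta\|^2=\|e_i^\top M\|^2/d_2\le1$, the rows of $F$ have norm at most $\kappa$, and likewise for $G$. These matrices are therefore well conditioned and incoherent, as in DLX. Let $\mathcal P_0$ be the set of pairs in $\mathcal M^2$ for which every entry of $\Delta:=M_1-M_0$ is at least $1/16$.

A nonempty set $S$ of target cells is announced in advance. The rows and columns meeting $S$ are called *roots*, and $k$ is their number. For $\mathcal P\subseteq\mathcal M^2$, let $\epsilon^*(\mathcal P,S,R)$ be the infimum of all $\epsilon$ for which some policy and estimator satisfy, on every pair in $\mathcal P$,

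$$
R_T\le R\qquad\text{and}\qquad \min_{(i,j)\in S}\mathbb P\big(|\widehat\Delta_{ij}-\Delta_{ij}|\le\epsilon\big)\ge0.95. \tag{3}
$$

Let $R^*(\mathcal P)$ be the minimax regret over $\mathcal P$ when no inference is required. Finally, set

$$
\psi_1=1\wedge\sqrt{\frac kR},\qquad \psi_2=1\wedge\frac1R\sqrt{\frac kp},\qquad \psi_3=1\wedge\sqrt{\frac{d_1}T},\qquad \psi=\psi_1\vee\psi_2\vee\psi_3 .
$$

**Theorem 1.** *Fix $\alpha>0$, and let the noise be $N(0,\sigma^2)$ with $\sigma\in(0,1]$. There are constants $c,C,d_0>0$, depending only on $r,\kappa,\sigma,\alpha$, with the following property. If $d_2\ge d_0$, $T\ge d_1^{1+\alpha}$, $\mathcal P_0\subseteq\mathcal P\subseteq\mathcal M^2$ and $R\ge 1\vee5R^*(\mathcal P)$, then for every $S$,*

$$c\,\psi\le\epsilon^*(\mathcal P,S,R)\le C\,\psi .$$

The horizon condition of DLX implies ours whenever their exponent $\gamma$ is positive. For $d_1\le R\le T$ we have $\psi_2\le\psi_1$. Hence their rate $\sqrt{d_1/R}$ is of optimal order exactly when $k\asymp d_1$ or $R\asymp T$.

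The connection term $\psi_2$ is below one and exceeds the other two terms when

$$\sqrt{k/p}<R<\min\{1/p,\ \sqrt{kd_2}\}.$$

This range is nonempty whenever $d_1<T<d_1d_2/k$. Such budgets are smaller than $d_2$, so the term matters when a good policy is known or cheap to find. For instance, $R^*(\mathcal P_0)=0$. If one arm dominates by a fixed margin but we do not know which, a two-armed algorithm that ignores the requests gives $R^*=O(\log T)$.

## 3 Lower Bounds

### 3.1 Arbitrary policies

**Theorem 2.** *There is a numerical constant $c>0$ such that the following hold for all $d_2\ge800$, $R\ge1$, $T$ and $S$.*

*(a) Under $N(0,\sigma^2)$ noise, $\epsilon^*(\mathcal P_0,S,R)\ge c\,\sigma\psi$.*

*(b) Under any noise law, including no noise, $\epsilon^*(\mathcal P_0,S,R)\ge1/16$ whenever $R\le c\max\{k,\sqrt{k/p}\}$.*

*(c) Let $S=\{(i,j)\}$ and $T\le d_1d_2$, with $N(0,\sigma^2)$ noise. Consider the pairs in $\mathcal M^2$ with $\Delta\ge0$ entrywise. Suppose that on these pairs a policy has regret at most $R$ and a test of $H_0:\Delta_{ij}=0$ has level $0.05$. Then its power is below $1/2$ at one of these pairs with $\Delta_{ij}\ge c\,\sigma\psi$.*

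The hard instances have $M_0(u,v)=\frac18\cos(\phi_u-\phi_v)$ with independent uniform angles. A pull that reaches a new vertex shows only how its angle relates to that of the other endpoint. Rotating a root together with all its descendants is therefore invisible along such pulls. A policy with regret $R\ge k$ visits $O(R)$ vertices with arm 0, so about $pR^2$ requests join two visited vertices. Some root receives at most $O(pR^2/k)$ of them, which gives $\psi_2$.

### 3.2 Preset exploration

Call a policy *preset* if, given the past and $X_t$, it pulls arm 0 with probability $g_t(X_t)$, for functions $g_t$ fixed in advance. On $\mathcal P_0$, this includes $\varepsilon$-greedy exploration around the correct greedy action, with any schedule and any emphasis on the target rows and columns.

**Theorem 3.** *Let $d_2\ge800$ and $R\le1/(400p)$. Under any noise law, no preset policy satisfies (3) on $\mathcal P_0$ with $\epsilon<1/16$.*

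For one entry and a small constant accuracy, preset designs thus need regret of order at least $d_1d_2/T$. By (1), the optimum is the square root of this.

## 4 Policy Inference by Growing and Joining Trees

### 4.1 A two-phase policy

Let $\mathcal A$ be any base policy. Phase one runs $\mathcal A$ for $\lceil T/2\rceil$ rounds. In the $t$-th round of phase two, we apply to the new request the decision rule that $\mathcal A$ used in round $t$, unless the procedure below asks for a *probe*. A probe is a forced pull of the arm being estimated.

Fix an even integer $h>(1+\alpha)/\alpha$ and a small constant $c_1$. Put $q=\lceil800\kappa^4\rceil$ and $T_1=\lfloor T/(16h+4)\rfloor$. Writing $\lfloor x\rfloor_2$ for the largest power of two not exceeding $x$, set

$$D=\lfloor T_1/d_1\rfloor_2,\qquad B=\lfloor c_1R\wedge T_1\rfloor_2,\qquad m=\lfloor B/k\rfloor_2 .$$

If $\psi=1$ or $c_1R<2k$, we make no probes and output zero. Otherwise each arm gets $4h+1$ blocks of $T_1$ rounds in phase two. The first $2h$ blocks serve all trees rooted at rows, the next $2h$ serve all trees rooted at columns, and the last is used for joining. We describe the procedure for one arm, with matrix $M$.

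*Growing.* A tree has an initial vertex $v$ and a width $b\in\{m,B\}$. Its levels alternate between the two sides of the graph. Let $n_\ell\in\{d_1,d_2\}$ be the size of the side at level $\ell$, and put

$$b_\ell=D^\ell\wedge b,\qquad s_\ell=b_\ell\wedge n_\ell,\qquad N_\ell=n_{\ell-1}b_\ell/s_{\ell-1}.$$

Start from $x_0=e_v$. For $\ell=1,\dots,2h$, use the first $N_\ell$ rounds of the tree's $\ell$-th block to form

$$
x_\ell=\frac{n_{\ell-1}}{N_\ell}\sum_t Y_t\,x_{\ell-1}(u_t)\,e_{u_t'}. \tag{4}
$$

Here $u_t$ and $u'_t$ are the endpoints of the request on the sides of levels $\ell-1$ and $\ell$. We probe only when $x_{\ell-1}(u_t)\ne0$.

*Joining.* Let $\ell\in\{h,2h\}$. Let $x$ and $y$ be the level-$\ell$ vectors of a row tree of width $b$ and a column tree of width $b'$. Put $s=b\wedge d_1$ and $s'=b'\wedge d_2$. Use the first $N=T_1\wedge\lceil md_1d_2/(ss')\rceil$ rounds of the last block to form

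$$
Z=\frac{d_1d_2}{N}\sum_tY_t\,x(i_t)\,y(j_t). \tag{5}
$$

We probe only when $x(i_t)y(j_t)\neq0$.

The statistic $Z$ is unbiased for an entry of $F\Theta^{2\ell+1}G^\top$. A few random anchors remove the extra powers of $\Theta$.

**Algorithm 1** (for one arm).

1. Draw lists $I$ of $q$ rows and $J$ of $q$ columns, independently and uniformly. These are the anchors.
2. Grow a tree of width $B$ from each anchor and a tree of width $m$ from each root.
3. At level $h$, join each root row $i$ to the anchors in $J$, and the anchors in $I$ to each root column $j$. This gives a row vector $\widehat W_{iJ}$ and a column vector $\widehat W_{Ij}$.
4. At level $2h$, join $I$ to $J$ to get a $q\times q$ matrix $\widehat A$. Set its singular values below $\rho/2$ to zero, where $\rho=\frac q2\kappa^{-(4h+1)}$, and call the result $\widetilde A$.
5. For $(i,j)\in S$, output $\widehat M_{ij}=\widehat W_{iJ}\widetilde A^+\widehat W_{Ij}$, clipped to $[-1,1]$.

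**Theorem 4.** *There are constants $c_1,C,d_0$, depending only on $r,\kappa,\alpha$, such that the following holds when $d_2\ge d_0$, $T\ge d_1^{1+\alpha}$ and $R>0$. On every pair in $\mathcal M^2$, the policy above has regret at most $2R_T(\mathcal A)+R$. Moreover, for every matrix $Q$ supported on $S$, the estimator $\widehat\Delta=\widehat M_1-\widehat M_0$ satisfies*

$$\mathbb P\big(|\langle\widehat\Delta-\Delta,Q\rangle|\le C\|Q\|_{\ell_1}\psi\big)\ge0.95 .$$

### 4.2 Warm starts

DLX supply the policy with initial estimates at no cost. Accordingly, a *warm start* is a pair $\widetilde M_0,\widetilde M_1$ with the correct ranks, entries in $[-1,1]$, and

$$\|\widetilde M_0-M_0\|_{\rm F}+\|\widetilde M_1-M_1\|_{\rm F}\le c_0\lambda_{\min}.$$

Here $c_0\in(0,1/4]$, and $\lambda_{\min}$ is the smallest nonzero singular value of $M_0$ and $M_1$. Define $\epsilon^*_{\rm warm}$ by requiring (3) for every pair in $\mathcal P_0$ and every warm start.

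**Theorem 5.** *Let $d_2\ge800$ and $R\ge1$, with $N(0,\sigma^2)$ noise. For a numerical $c>0$ and some $C=C(r,\kappa)$,*

$$
c\max\Big\{\min\{\sigma(\psi_1\vee\psi_2),\,c_0\psi_1\},\ \min\{\sigma\psi_3,\,c_0\}\Big\}\le\epsilon^*_{\rm warm}\le C(\psi_1\vee\psi_3).
$$

For constant $\sigma$ and $c_0$, the frontier is therefore $\psi_1\vee\psi_3$. If instead $\sigma\le c_0(1\wedge\sqrt{pR})$, the left side equals $c\,\sigma\psi$. The connection cost then remains even under the initialization of DLX.

## 5 Discussion

Theorem 1 is sharp in $R$, $T$, $d_1$, $d_2$ and the target set. We have not optimized its dependence on the other parameters. The constant in Theorem 4 grows exponentially in $1/\alpha$ and does not vanish with $\sigma$. The frontier thus remains open for $T=d_1^{1+o(1)}$, and for vanishing noise above the threshold in Theorem 2(b). Our hard instances have rank two, so for the subclass of rank-one matrices only the upper bounds are asserted.

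## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 2

*Step 1: the instances.* Give every vertex an independent uniform angle $\phi_v\in\mathbb R/2\pi\mathbb Z$, and set

$$M_0(u,v)=M^\phi(u,v):=\tfrac18\cos(\phi_u-\phi_v),\qquad M_1(u,v)=\tfrac34+\tfrac14(-1)^{u+v}.$$

The matrix $M_1$ has rank two and second singular value at least $\frac14\sqrt{(d_1-1)(d_2-1)}$.

Also $M^\phi=UV^\top/16$, where the rows of $U$ and $V$ have the form $\sqrt2(\cos\phi_v,\sin\phi_v)$. The eigenvalues of $U^\top U/d_1$ are $1\pm|z|$, where $z=d_1^{-1}\sum_u\exp(2\sqrt{-1}\,\phi_u)$ and $\mathbb E|z|^2=1/d_1$. The analogous statement holds for $V$. By Markov's inequality, $(M^\phi,M_1)\in\mathcal P_0$ with probability at least $1-8/d_2\ge0.99$.

Suppose that (3) holds. Let $N$ be the number of pulls of arm 0, and put $n=\lceil200R\rceil$. On $\mathcal P_0$ each such pull costs at least $1/16$, so

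$$\mathbb P(N>n)\le0.01+16R/n\le0.1. \tag{6}$$

*Step 2: labels and rotation.* At time zero, label each root by itself. Any other vertex receives a permanent label when it is first an endpoint of a pull of arm 0. We use one of two rules.

- **Rule A.** If the other endpoint is already labelled, the new vertex inherits that label. If both endpoints are new, both get a blank label.
- **Rule B.** Every new vertex gets a blank label.

When $v$ is labelled, an observer is shown an angle $\omega_v$, which the policy does not see. Fix a root $w$ and $\delta\in(0,\pi]$, and consider two conventions:

$$\mathbb P_0:\ \omega_v=\phi_v,\qquad\qquad \mathbb P_w:\ \omega_v=\phi_v-\delta\,\mathbf 1\{v\text{ has label }w\}.$$

The joint law of the instance and the policy's data is the same under both. For use in Theorem 5, we allow the policy to receive *hints* $\zeta_v=\phi_v+\eta Z_v \bmod 2\pi$ at time zero, with independent standard normal $Z_v$. The case of no hints is written $\eta=\infty$.

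The observer's *record* begins with the hints, the random seed of the procedure, and the angles shown for the roots. For each round it then lists the request, the action, any newly shown angles and the reward, in that order. Among the first $n$ pulls of arm 0, let $K_w$ count those with exactly one endpoint labelled $w$, once both endpoints have labels. Let $L_w$ be the number of vertices labelled $w$ after these pulls.

**Lemma 1.** *Under $N(0,\sigma^2)$ noise, the two laws of the record satisfy*

$${\rm TV}(\mathbb P_0,\mathbb P_w)\le\mathbb P_0(N>n)+\delta\sqrt{\frac{\mathbb E_0K_w}{256\,\sigma^2}+\frac{\mathbb E_0L_w}{4\eta^2}} .$$

*Without hints, and under any noise law, ${\rm TV}(\mathbb P_0,\mathbb P_w)\le\mathbb P_0(N>n)+\mathbb E_0K_w$.*

**Lemma 2.** *Under Rule B, every root row $w$ has $\mathbb E_0K_w\le\psi_3^{-2}$ and $L_w=1$. Under Rule A, some root $w$ has*

$$\mathbb E_0K_w\le\frac6k\min\Big\{n,\frac{p(k+2n)^2}4\Big\}\le\frac{C}{(\psi_1\vee\psi_2)^2},\qquad \mathbb E_0L_w\le\frac{C}{\psi_1^2}, \tag{7}$$

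*with $C$ numerical. If $k=2$, both roots satisfy (7).*

*Step 3: from total variation to accuracy.* We claim that

$${\rm TV}(\mathbb P_0,\mathbb P_w)\le0.3\quad\Longrightarrow\quad\epsilon\ge\tfrac1{16}\sin(\delta/2). \tag{8}$$

Choose $(i,j)\in S$ with $w$ as an endpoint. Under $\mathbb P_0$ and $\mathbb P_w$ respectively, the true value of $\Delta_{ij}$ is

$$\Delta^0=M_1(i,j)-\tfrac18\cos(\omega_i-\omega_j),\qquad \Delta^w=M_1(i,j)-\tfrac18\cos(\omega_i-\omega_j\pm\delta),$$

where the sign depends on whether $w$ is $i$ or $j$. Both are functions of the record. By (3) and Step 1,

$$\mathbb P_0(|\widehat\Delta_{ij}-\Delta^0|>\epsilon)\le0.07,\qquad \mathbb P_w(|\widehat\Delta_{ij}-\Delta^w|>\epsilon)\le0.07 .$$

The second event therefore has $\mathbb P_0$-probability at most $0.37$. Under $\mathbb P_0$ the angle $\omega_i-\omega_j$ is uniform, so with probability $2/3$,

$$|\Delta^0-\Delta^w|=\tfrac14\sin(\delta/2)\,|\sin(\omega_i-\omega_j\pm\delta/2)|\ge\tfrac18\sin(\delta/2).$$

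Since $0.07+0.37+1/3<1$, some record has this separation and has $\widehat\Delta_{ij}$ within $\epsilon$ of both values. This proves (8).

*Step 4: parts (a) and (b).* Use Rule B if $\psi=\psi_3$, and Rule A otherwise. Lemma 2 gives a root with $\mathbb E_0K_w\le C\psi^{-2}$. Take $\delta$ to be a small multiple of $\sigma\psi$. Then (6) and Lemma 1 give ${\rm TV}\le0.3$, and (8) proves (a).

For (b), use Rule A and $\delta=\pi$. By (6), (8) and the second part of Lemma 1, it suffices to show $\mathbb E_0K_w\le0.2$. If $R\le k/6030$, this follows from $6n/k\le0.2$. Otherwise $k+2n\le6432R$, so (7) gives $\mathbb E_0K_w\le CpR^2/k$. For $c<1/6030$, the hypothesis then forces $R\le c\sqrt{k/p}$. Thus $\mathbb E_0K_w\le Cc^2\le0.2$ for small $c$.

*Step 5: part (c).* The entry $M_1(u,v)$ is the inner product of $(1,(-1)^u)$ and $(\frac34,\frac14(-1)^v)$. Replace the vector of row $i$ by $(\frac45,-\frac85)$ and that of column $j$ by $(\frac23,\frac13)$. Now $M_1(i,j)=0$, and all other entries lie in $[\frac15,1]$. The change has Frobenius norm at most $\sqrt{d_1+d_2}$, so $M_1$ still has rank two and lies in $\mathcal M$.

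Take $w=i$. Fix $\phi_j=0$, and fix $\phi_i=\pi/2$ under $\mathbb P_0$ and $\phi_i=\pi/2+\delta$ under $\mathbb P_w$. The angles shown for the roots agree, so Lemmas 1 and 2 hold with the same proofs. Fixing one angle on each side does not change $\mathbb E|z|^2$ in Step 1.

We have $\Delta_{ij}=0$ under $\mathbb P_0$ and $\Delta_{ij}=\frac18\sin\delta$ under $\mathbb P_w$. All other gaps exceed $1/16$. The cell $(i,j)$ is requested $p\le1$ times on average, so $\mathbb P_0(N>n)\le0.01+(16R+1)/n\le0.1$.

Choose $\delta$ as in (a). The test rejects with probability at most $0.06$ under $\mathbb P_0$, and hence at most $0.36$ under $\mathbb P_w$. Some admissible alternative therefore has power at most $0.36/0.99<1/2$. ∎

### A.2 Proof of Theorem 3

Use the prior of Step 1 above. For a preset policy, the graph of arm-0 pulls is independent of the angles and the noise. Let $\Pi_{uv}$ be the expected number of such pulls at $(u,v)$. Then $\Pi_{uv}\le p$ and $\sum\Pi_{uv}\le16R$, so

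$$\|\Pi\|\le\|\Pi\|_{\rm F}\le\sqrt{16pR}\le1/5.$$

Distinct edges are pulled in distinct, independent rounds. A given self-avoiding path is therefore present with probability at most the product of $\Pi$ along it. Consequently, the endpoints of a target $(i,j)$ are connected with probability at most

$$\sum_{\ell\ge0}[\Pi(\Pi^\top\Pi)^\ell]_{ij}\le\sum_{\ell\ge0}5^{-(2\ell+1)}<1/4 .$$

If they are not connected, add $\pi$ to all angles in the component of $i$. This involution preserves the prior and every reward, and changes the sign of $M_0(i,j)$. With probability $2/3$ it moves $\Delta_{ij}$ by at least $1/8>2\epsilon$, and the estimate then fails for at least one of the two instances. The failure probability is thus at least $\frac34\cdot\frac23\cdot\frac12=\frac14$, whereas (3) allows at most $0.06$. ∎

### A.3 Proof of Theorem 4

Constants here depend only on $r,\kappa,\alpha$. If $\psi=1$ or $c_1R<2k$, then $\psi$ is bounded below and the zero estimator suffices. Assume otherwise.

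*Step 1: the schedule is feasible.* We have $D\gtrsim T^{\alpha/(1+\alpha)}$. For large $d_0$, this gives $D^h\ge T$ and $T_1\ge4d_1\ge2k$. Hence $m\ge1$, and $b_\ell=b$ for $\ell\ge h$. Moreover,

$$N_\ell=\max\{n_{\ell-1}b_\ell/b_{\ell-1},\ b_\ell\}$$

is an integer not exceeding $\max\{d_1D,B\}\le T_1$.

*Step 2: moments and cost.*

**Lemma 3.** *For $1\le\ell\le2h$, level $\ell$ of a tree uses at most $b_\ell$ probes in expectation, and*

$$\mathbb E|{\rm supp}\,x_\ell|\le s_\ell,\qquad \|\mathbb Ex_\ell\|_{\ell_1}\le1,\qquad \mathbb E\|x_\ell\|^2\le\frac C{s_\ell},\qquad \sup_{\|f\|_{\max}\le1}{\rm Var}\langle f,x_\ell\rangle\le\frac C{D\wedge b}.$$

*For even $\ell$ and a tree started at row $i$, $\mathbb Ex_\ell=(MM^\top/(d_1d_2))^{\ell/2}e_i$. The symmetric formula holds for columns.*

**Lemma 4.** *Conditionally on the anchors, each join (5) of row $i$ and column $j$ in Algorithm 1 uses at most $2m$ probes in expectation, and*

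$$\mathbb EZ=[F\Theta^{2\ell+1}G^\top]_{ij},\qquad {\rm Var}\,Z\le C\psi^2 .$$

There are $k$ trees of width $m$, $2q$ trees of width $B$, and $kq+q^2$ joins. The expected number of probes per arm is thus at most

$$2h(km+2qB)+2m(kq+q^2)\le C'B,$$

where $C'$ depends only on $h$ and $q$. Each probe costs at most 2. With $c_1=1/(4C')$, the probes of both arms cost at most $R$.

A replayed decision rule is applied to a fresh uniform request, so its expected regret equals that of the corresponding round of phase one. The regret bound follows.

*Step 3: the anchors.* Let $F_I$ and $G_J$ collect the rows of $F$ and $G$ indexed by the anchors. By (2) and the row norm bound, $q^{-1}F_I^\top F_I$ has the identity as its mean, and its mean squared Frobenius deviation is at most $\kappa^4/q$. The same holds for $G_J$. Hence the event $\mathcal G$ that all eigenvalues of $F_I^\top F_I$ and $G_J^\top G_J$ are at least $q/2$ has probability at least $1-8\kappa^4/q\ge0.99$.

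Put $W=F\Theta^{2h+1}G^\top$ and $A=F_I\Theta^{4h+1}G_J^\top$. On $\mathcal G$, the nonzero singular values of $A$ are at least $\rho$, and $A^+=(G_J^\top)^+\Theta^{-(4h+1)}F_I^+$. Therefore

$$W_{iJ}A^+W_{Ij}=e_i^\top F\,\Theta^{2h+1}\Theta^{-(4h+1)}\Theta^{2h+1}G^\top e_j=M_{ij}. \tag{9}$$

*Step 4: stability.* Let

$$E=\|\widehat W_{iJ}-W_{iJ}\|+\|\widehat A-A\|+\|\widehat W_{Ij}-W_{Ij}\|.$$

Lemma 4 gives $\mathbb E[E^2\mid I,J]\le C\psi^2$. Suppose that $\mathcal G$ holds and $E\le1\wedge\rho/4$. By Weyl's inequality, $\widetilde A$ has the rank of $A$, with $\|\widetilde A-A\|\le2E$ and $\|\widetilde A^+\|\le2/\rho$. The inequality of Wedin (1973),

$$\|\widetilde A^+-A^+\|\le3\max\{\|\widetilde A^+\|,\|A^+\|\}^2\,\|\widetilde A-A\|,$$

together with (9) and $\|W\|_{\max}\le\kappa^2$, gives $|\widehat M_{ij}-M_{ij}|\le CE$. For larger $E$, the same bound follows from clipping. Thus $\mathbb E[(\widehat M_{ij}-M_{ij})^2\mathbf 1_{\mathcal G}]\le C\psi^2$ for all $(i,j)\in S$.

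By Minkowski's inequality,

$$\mathbb E[\langle\widehat M-M,Q\rangle^2\mathbf 1_{\mathcal G}]\le C\|Q\|_{\ell_1}^2\psi^2 .$$

The events $\mathcal G$ for the two arms fail with total probability at most $0.02$. Markov's inequality bounds the remaining failure probability by $0.03$. ∎

### A.4 Proof of Theorem 1

The lower bound follows from Theorem 2(a), since $\mathcal P\supseteq\mathcal P_0$. For the upper bound, choose a base policy with regret at most $R/4$ on $\mathcal P$. Apply Theorem 4 with budget $R/2$ and $Q=e_ie_j^\top$. ∎

### A.5 Proof of Theorem 5

*Step 1: lower bound.* Use the prior of Section A.1, with hints of size $\eta=c_0/60$ and the warm start $(M^\zeta,M_1)$. We have $\mathbb E\|M^\zeta-M^\phi\|_{\rm F}^2\le d_1d_2\eta^2/32$, and $\lambda_{\min}\ge\sqrt{d_1d_2}/32$ on the event found in Step 1 there. By Markov's inequality, the instance and its warm start are both admissible with probability at least $0.98$. The bounds $0.1$ in (6) and $0.07$ in the proof of (8) remain valid.

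By Lemmas 1 and 2, ${\rm TV}\le0.3$ under Rule A when $\delta$ is a small multiple of $\min\{\sigma(\psi_1\vee\psi_2),c_0\psi_1\}$. It also holds under Rule B when $\delta$ is a small multiple of $\min\{\sigma\psi_3,c_0\}$. Apply (8) in each case.

*Step 2: upper bound.* Play arm 1 except when probing. Fix an arm with matrix $M\neq0$. Let $U$ and $V$ contain the left and right singular vectors of its warm start, divided by $\sqrt{d_1}$ and $\sqrt{d_2}$. By Weyl's inequality, the least singular value of $U^\top MV$ is at least $(1-2c_0)/\kappa\ge1/(2\kappa)$. This square matrix has order ${\rm rank}(M)$, so

$$M_{ij}=(e_i^\top MV)(U^\top MV)^{-1}(U^\top Me_j).$$

Let $n=\lfloor\min\{R/(8k),T/(4d_1)\}\rfloor$. If $n=0$, output zero. Otherwise give each arm $nd_1$ rounds, and write $H_N=\frac{d_1d_2}N\sum_tY_tX_t$ for the sum over the first $N$ of them. Estimate the three factors by

$$e_i^\top H_{nd_1}V,\qquad U^\top H_nV,\qquad U^\top H_{nd_2}e_j .$$

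Computing these for all roots takes at most $(k+1)n$ probes per arm in expectation, so the regret is at most $R$. The estimates are unbiased. Since ${\rm Var}(x^\top H_Ny)\le2d_1d_2\|x\|^2\|y\|^2/N$, each coordinate has variance at most $2/n$. Step 4 of Section A.3, with $\rho=1/(2\kappa)$, gives accuracy $C/\sqrt n\lesssim\psi_1\vee\psi_3$. ∎

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma 1

Stop the record when arm 0 is chosen for the $(n+1)$-th time. The stopped and full records coincide on $\{N\le n\}$. It therefore suffices to bound the distance between the stopped laws and add $\mathbb P_0(N>n)$.

Under either convention, the record so far determines the labels and the true angles of all labelled vertices. Apart from the hints, its likelihood involves no other angle. Given the record, the unlabelled angles are thus independent, and $\phi_v$ is wrapped normal with centre $\zeta_v$ and scale $\eta$. Without hints it is uniform.

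The label of a vertex is decided before its angle is shown. Hence the conditional laws of the next item of the record differ in only two cases.

1. The item is the angle of a vertex labelled $w$. The two laws differ by a shift of $\delta$, with Kullback–Leibler divergence at most $\delta^2/(2\eta^2)$. Without hints, they are equal.
2. The item is an arm-0 reward with exactly one endpoint labelled $w$. The two means differ by at most $\delta/8$, so the divergence is at most $\delta^2/(128\sigma^2)$.

In particular, the rotation cancels when both endpoints are labelled $w$. The chain rule and Pinsker's inequality give the first claim.

Without hints, the stopped records can be coupled to agree until case 2 first occurs. This happens with probability at most $\mathbb E_0K_w$, which gives the second claim. ∎

### B.2 Proof of Lemma 2

Under Rule B, only $w$ has label $w$. So $K_w$ is at most the number of requests in row $w$, which has mean $T/d_1\le\psi_3^{-2}$.

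Under Rule A, a pull with a new endpoint gives both endpoints the same label. Thus $\sum_wK_w\le2K$, where $K$ counts those of the first $n$ pulls whose endpoints were both already labelled. During these pulls, at most $k+2n$ vertices have labels. Each fresh request joins two of them with conditional probability at most $(k+2n)^2/(4d_1d_2)$. Hence

$$\mathbb E_0K\le\min\{n,\ p(k+2n)^2/4\}.$$

Also $\sum_wL_w\le k+n$. Some root has both $\mathbb E_0K_w$ and $\mathbb E_0L_w$ at most three times their averages over the roots, and when $k=2$ every root does. This gives the first inequality in (7), as well as $\mathbb E_0L_w\le3(1+n/k)\le C\psi_1^{-2}$.

If $k\le R$, the bound on $\mathbb E_0K_w$ is $O(\min\{R/k,pR^2/k\})$. If $k>R$, it is $O(1)$ and $\psi_1=1$. Both cases give (7). ∎

### B.3 Proof of Lemma 3

The block used at level $\ell$ is independent of $x_{\ell-1}$. By induction, the expected number of probes is

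$$N_\ell\,\mathbb E|{\rm supp}\,x_{\ell-1}|/n_{\ell-1}\le N_\ell s_{\ell-1}/n_{\ell-1}=b_\ell.$$

Each probe adds at most one vertex to the support, so $\mathbb E|{\rm supp}\,x_\ell|\le s_\ell$.

Write $M(u,u')$ for the entry on the edge $\{u,u'\}$. By (4), $\mathbb E[x_\ell\mid x_{\ell-1}]=\mathcal Kx_{\ell-1}$, where

$$(\mathcal Kx)(u')=\frac1{n_\ell}\sum_uM(u,u')x(u).$$

This gives the formula for the mean. Since $\|M\|_{\max}\le1$, the map $\mathcal K$ does not increase the $\ell_1$-norm, and its adjoint does not increase the max-norm.

Because $\mathbb E[Y_t^2\mid X_t]\le2$, the trace of the conditional covariance of $x_\ell$ is at most

$$\frac{2n_{\ell-1}}{N_\ell}\|x_{\ell-1}\|^2=\frac{2s_{\ell-1}}{b_\ell}\|x_{\ell-1}\|^2 .$$

The same bound holds for the conditional variance of $\langle f,x_\ell\rangle$ when $\|f\|_{\max}\le1$.

Let $\nu_\ell$ be the supremum in the lemma, and put $\beta_\ell=s_\ell\,\mathbb E\|x_\ell\|^2$. Each coordinate of $n_\ell\mathcal Kx_{\ell-1}$ has mean at most 1 in absolute value and variance at most $\nu_{\ell-1}$. Hence $\mathbb E\|\mathcal Kx_{\ell-1}\|^2\le(1+\nu_{\ell-1})/n_\ell$. The law of total variance now yields

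$$\nu_\ell\le\nu_{\ell-1}+\frac{2\beta_{\ell-1}}{b_\ell},\qquad \beta_\ell\le1+\nu_{\ell-1}+2\beta_{\ell-1},\qquad \nu_0=0,\quad\beta_0=1 .$$

Since $b_\ell\ge b_1=D\wedge b\ge1$, induction over the $2h$ levels gives $\beta_\ell\le C$ and $\nu_\ell\le C/(D\wedge b)$. ∎

### B.4 Proof of Lemma 4

The vectors $x$, $y$ and the joining block are mutually independent. By Lemma 3, the expected number of probes is at most $Nss'/(d_1d_2)\le m+1\le 2m$. Also $\mathbb E[Z\mid x,y]=x^\top My$, so Lemma 3 and (2) give the stated mean.

Every join involves an anchor. Thus $bb'\ge mB$ and $ss'\ge mB\wedge d_2$, and

$$\mathbb E\,{\rm Var}(Z\mid x,y)\le\frac{2d_1d_2}N\,\mathbb E\|x\|^2\,\mathbb E\|y\|^2\le\frac{Cd_1d_2}{Nss'}\le C\Big(\frac1m+\frac1{pmB}+\frac{d_1}T\Big).$$

Next, $x^\top My=\sum_l\Theta_{ll}\langle Fe_l,x\rangle\langle Ge_l,y\rangle$ has at most $r$ terms. In each term the two random factors are independent. By Lemma 3, each has mean at most $\kappa$ in absolute value and variance at most $C/(D\wedge m)$. Therefore ${\rm Var}(x^\top My)\le C(1/m+d_1/T)$.

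Since $m\asymp B/k$, we obtain

$${\rm Var}\,Z\le C\Big(\frac kB+\frac k{pB^2}+\frac{d_1}T\Big),\qquad B\asymp R\wedge T .$$

If $R\le T$, this is at most $C\psi^2$, because $\psi<1$. If $R>T$, then $k\le2d_1$ and $pT\ge1$ make all three terms $O(d_1/T)$. ∎
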